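# A Tight Linear Measurement Bound for the Hard Assignment Problem in Weighted Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact relaxation lets a continuous optimizer search for a hard clustering that no single reassignment improves. This paper determines, up to a constant factor, how much information about the data such a search needs in the worst case. For $J$ objects with arbitrary real similarities and $2\le K\le J/2$ clusters, every randomized algorithm needs $\Omega(J^2)$ adaptive linear measurements of the similarity matrix, the same order as learning the whole matrix. This holds for weighted graph clustering, including modularity, and, when $J-K$ is odd, for K-means accessed through its Gram matrix. In these settings every exact relaxation to the simplex that is affine in the similarities needs $\Omega(J/K)$ gradient evaluations, whatever optimizer is used. For the graph relaxation of Mørup and Hansen this order is tight. The construction also shows that the randomized cut query complexity of finding a maximum cut in a weighted graph, or merely a locally maximal one, is $\Theta(J^2)$. The hard instances are dense, and their weights span an exponential range.

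**Keywords:** Clustering, Simplicial Relaxation, Local Search, Linear Measurements, Query Complexity.

## 1. Introduction

A modest demand on a clustering is that it cannot be improved by moving one object. Such a *stable* assignment always exists, and it is easy to recognize. In this paper we ask how much must be learned about the data in order to find one.

Mørup and Hansen proposed to search for stable assignments by relaxing each object's label to a point of the simplex. Their SR-clustering algorithm is projected gradient ascent on the relaxed objective, and they suggest that other continuous solvers can be applied as well. One iteration extracts $KJ$ numbers from a similarity matrix with $J^2$ entries. Since these numbers are computed at soft assignments, they may be far more informative than individual entries. One might therefore hope that a better solver, or a better relaxation, always finishes in few iterations.

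We show that this is not so for weighted data. Values, partial derivatives, cluster sums and cut weights are all linear measurements of the similarity matrix. We allow arbitrary such measurements, chosen adaptively and answered exactly, together with randomness and unlimited computation. The paper makes two contributions.

**i** For real similarity matrices and $2\le K\le J/2$, an algorithm making $\gamma J^2$ measurements finds a stable assignment with probability at most $1/J$ on a suitable input distribution. Here $\gamma>0$ is an absolute constant and $J$ is large. This holds for K-means with access to the Gram matrix and $J-K$ odd (Theorem 13), for graph clustering (Theorem 14), and for max-cut with nonnegative weights (Theorem 15). Since $J(J+1)/2$ measurements reveal the matrix, the order is optimal.

**ii** For these clustering problems, an exact relaxation with $\ell$ parameters that is affine in the similarities needs $\Omega(J^2/\ell)$ gradient evaluations. For the simplicial relaxation of graph clustering with a small positive diagonal, the optimal number is $\Theta(J/K)$ (Corollary 16).

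## 2. Clustering objectives and lower bound approaches

Let $B$ be a symmetric $J\times J$ matrix. A hard assignment is a binary $K\times J$ matrix $S$ with a single one in each column. The graph clustering and pairwise clustering objectives, both to be maximized, are

$$F^{\rm GC}(S)=\operatorname{trace}[SBS^\top],\qquad F^{\rm PC}(S)=\operatorname{trace}[SBS^\top D].$$

The diagonal matrix $D$ holds the reciprocal cluster sizes, and an empty cluster contributes zero. Modularity has the first form, and K-means has the second with $B=X^\top X$. The simplicial relaxation lets each column of $S$ range over the simplex.

The equivalences stated by Mørup and Hansen need two qualifications. For graph clustering they set $b_{jj}=\delta>0$. A local optimum of the relaxation is then hard, but a single move may still gain up to $2\delta$. Our bound tolerates this slack for $\delta<1/2$.

For K-means, the relaxation has local optima that are not stable (Telgarsky and Vattani, 2010; Li et al., 2025). On the points $0,4,7$, for example, the partition $\{0,4\},\{7\}$ puts each point strictly nearest its own centroid, yet moving $4$ lowers the cost. Our K-means bound concerns stable assignments. It applies to every affine repair of that relaxation, and it says nothing about finding the additional optima.

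Finding a stable assignment is PLS-complete for max-cut (Schäffer and Yannakakis, 1991) and for K-means (Manthey et al., 2024). These results concern computation on a known input. Unconditional bounds for local search are known for general functions on the cube (Aldous, 1983; Babichenko et al., 2019), but those functions have exponentially many free values, whereas a clustering objective has $O(J^2)$.

For convex quadratics, Braverman et al. (2020) prove a gradient lower bound linear in the dimension, and Dorn et al. (2026) prove lower bounds for exact function values. One can carry such instances to the discrete problem by writing each real unknown in binary. At polynomial accuracy this spends about $\log J$ objects per unknown, so it cannot give more than order $J^2/\log^2J$.

The closest work on our query model is that of Plevrakis et al. (2024). They show that an exact maximum cut needs $\Theta(J^2)$ deterministic cut queries, while $\tilde O(J)$ randomized queries give any fixed approximation ratio below one. They leave the randomized complexity of the exact problem between $\tilde\Omega(J)$ and $O(J^2)$. Nearly quadratic bounds for the global optimum are also known in distributed computation (Bachrach et al., 2019).

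In summary, we need instances that hide a constant fraction of the matrix from real-valued queries, although a solution can be checked with $O(KJ)$ measurements.

## 3. Hiding a local optimum on the cube

We first fix the model.

**Definition 1** *A hard assignment is* stable *if no reassignment of one object increases the objective. A point $y\in\{0,1\}^m$ is* settled *for a function $f$ if no flip of one coordinate increases $f$ by $1$ or more.*

Allowing ties only makes a lower bound stronger.

**Definition 2** *A* measurement *of an unknown real vector or matrix is its exact inner product with a real vector or matrix chosen by the algorithm. Each choice, and the final output, is a measurable function of the earlier answers and of independent randomness.*

**Definition 3** *An* affine relaxation *with $\ell$ parameters is an objective $\langle B,\Phi(\theta)\rangle+\Psi(\theta)$ on a subset of $\mathbb R^\ell$, together with a map that rounds $\theta$ to a hard assignment. The domain, the rounding, $\Phi$ and $\Psi$ do not depend on $B$. The relaxation is* exact *if every local maximum rounds to a stable assignment.*

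All our bounds follow from one theorem.

**Theorem 4** *There is $\gamma_0>0$ such that, for every large $m$, some distribution on multilinear quadratics $f:\{0,1\}^m\to\mathbb R$ with coefficients bounded by $2^{\operatorname{poly}(m)}$ has the following property. Every algorithm making at most $\gamma_0m^2$ measurements of the coefficients of $f$ outputs a settled point with probability $O(m^{-2})$.*

We hide a chain in a table, so that each link can be verified and reveals the next, as in the verifiable lines of Bitansky et al. (2015). A link stored in one cell could be found by sampling. We therefore spread each link over many cells by linear secret sharing (Shamir, 1979; Ozarow and Wyner, 1984).

The cells of a link form an induced matching in a dense bipartite graph. This lets a quadratic function read all of them at once without enlarging the instance by more than a constant factor. Dense graphs with many induced matchings were used to avoid interference by Birk et al. (1993) and Alon et al. (2012).

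### 3.1 A chain of hidden keys

Let $w$ be a large multiple of $8$, and put

$$\beta=160w,\qquad h=8\beta,\qquad n=w2^wh,\qquad \varepsilon=2^{-90}.$$

**Definition 5** *A* row *is a triple $(i,\lambda,\alpha)\in[w]\times\mathbb F_2^w\times[h]$, and a* column *is a pair $(j,\mu)\in[w]\times\mathbb F_2^w$. Their* groups *are $i$ and $j$. They form a* cell *if $\lambda_j\ne\mu_i$.*

*A* key *consists of a permutation $\pi$ of $[w]$, a matrix $U\in\mathbb F_2^{w\times w}$ and numbers $\alpha_1,\dots,\alpha_w\in[h]$. It selects the $w$ rows $(i,U_{i\cdot},\alpha_i)$ and the $w$ columns $(j,U_{\cdot j}+e_{\pi^{-1}(j)})$, where $e_i$ is a unit vector.*

There are $n$ rows, $n/h$ columns and $N=n^2/(2h)\le2^{3w}$ cells. Row $i$ and column $j$ of a key form a cell exactly when $j=\pi(i)$. We identify the key with these $w$ cells, ordered by row group.

**Lemma 6** *Let $Q$ be a set of at most $\varepsilon N$ cells. A uniformly random key has $w/4$ or more cells in $Q$ with probability at most $2^{-10w}$.*

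**Proof** Let $p_{ij}$ be the density of $Q$ among the cells with groups $(i,j)$. Then $\sum p_{ij}\le\varepsilon w^2$, so $\sum\sqrt{p_{ij}}\le w^2\sqrt\varepsilon$. Given $\pi$, the $i$th cell is uniform among the cells with groups $(i,\pi(i))$. Each of the independent variables $U_{ij}$ and $\alpha_i$ affects at most two cells.

We use the following case of the inequality of Finner (1992). If events $A_i$ are determined by independent variables, and each variable is used by at most two events, then $\Pr(\bigcap A_i)\le\prod\Pr(A_i)^{1/2}$.

Put $k=w/4$. Any $k$ prescribed values of $\pi$ have probability at most $(2/w)^k$. A union bound over sets of $k$ row groups and their images bounds the required probability by

$$\Big(\frac2w\Big)^k\frac{(w^2\sqrt\varepsilon)^k}{k!}\le(8\mathrm e\sqrt\varepsilon)^k\le2^{-10w}.\qquad\blacksquare$$

Let $L=\lfloor\varepsilon N/w\rfloor$. Draw keys $\kappa_1,\dots,\kappa_L$ independently and uniformly, and let $\kappa_{L+1}$ be a fixed key. A cell of $\kappa_t$ is *private* if it belongs to none of the other drawn keys. The keys are *spread* if each has fewer than $w/4$ cells that are not private. By Lemma 6 this fails with probability at most $L2^{-10w}\le2^{-7w}$.

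A *table* $T$ assigns to each cell an element of $\mathbb F=\mathbb F_{2^\beta}$. Write $T[\kappa]\in\mathbb F^w$ for its values on a key. Let $H$ be a $(w/4)\times w$ Vandermonde matrix over $\mathbb F$ with distinct nodes. Let $H_1$ consist of its first $w/8$ rows and $H_2$ of the others. For $t\in[L]$ impose the equations

$$H_1T[\kappa_t]=\langle t\rangle,\qquad H_2T[\kappa_t]=\langle\kappa_{t+1}\rangle.\tag{$E_t$}$$

The brackets denote binary encodings padded to the $20w^2$ bits of $\mathbb F^{w/8}$.

A nonzero combination of the rows of $H$ evaluates a nonzero polynomial of degree below $w/4$. It therefore has more than $3w/4$ nonzero entries. For spread keys we obtain:

> (∗) A linear combination of the equations that uses $E_t$ nontrivially has nonzero coefficients on more than $w/2$ private cells of $\kappa_t$.

In particular the equations are independent. Let $T$ be a uniformly random solution. If the keys are not spread, put $T=0$.

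**Lemma 7** *Fix spread keys and $I\subseteq[L]$. Suppose $Q$ contains at most $w/2$ private cells of each $\kappa_t$ with $t\in I$. Then the distribution of $T|_Q$ is unchanged if the equations $E_t$, $t\in I$, are omitted.*

**Proof** The restriction $T|_Q$ is uniform on the solutions of those linear combinations of the equations that are supported in $Q$. By (∗), none of them uses an omitted equation. ∎

Call a pair $(t,\kappa)$ *valid* if $t\in[L]$, $\kappa$ is a key and $H_1T[\kappa]=\langle t\rangle$. Call the table *sound* if it satisfies every $E_t$ and the only valid pairs are the $(t,\kappa_t)$.

**Lemma 8** *(a) The table is sound with probability at least $1-2\cdot2^{-7w}$.*

*(b) An algorithm that is given $\kappa_1$ and reads at most $Lw/5$ cells outputs $\kappa_L$ with probability at most $2\cdot2^{-7w}$.*

**Proof** We first prove (a). Fix spread keys. A drawn key is valid only with its own index. For any other key $\kappa$, let $d\ge1$ be the minimum of $|\kappa\setminus\kappa_{t'}|$ over $t'\in[L]$.

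If $d\ge w/2$, then $T[\kappa]$ is uniform by Lemma 7. If $d<w/2$ and the minimum is attained at $t'$, then Lemma 7 lets us omit all equations except $E_{t'}$. The $d$ values outside $\kappa_{t'}$ are then uniform and independent of the other values on $\kappa$.

Any $d$ columns of $H_1$ have rank $\min(d,w/8)\ge d/8$. In both cases, a given pair $(t,\kappa)$ is therefore valid with probability at most $|\mathbb F|^{-d/8}=2^{-20wd}$. At most $LN^d$ keys have a given $d$, because the row group of a new cell determines which cell it replaces. Now

$$\sum_{d\ge1}L^2N^d2^{-20wd}\le2^{-10w}.$$

Adding the probability that the keys are not spread gives (a).

We next prove (b). We may assume that the algorithm is deterministic and finishes by reading the cells of its output. It then reads at most $Lw/4$ cells. Call a key *open* once $w/2$ of its cells have been read. For spread keys, opening one requires reading more than $w/4$ of its private cells, so they cannot all be opened. Success with spread keys thus implies, for some $t<L$, the event $A_t$ that $\kappa_{t+1}$ becomes open while $\kappa_t$ is not open.

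For fixed spread keys, stop the algorithm when $\kappa_{t+1}$ opens. This expresses $A_t$ as a disjoint union of events prescribing $T|_Q$, where $Q$ has at most $w/2$ cells of each of $\kappa_t$ and $\kappa_{t+1}$. By Lemma 7, its probability is the same for a table $T'$ generated without $E_t$ and $E_{t+1}$.

Define $T'$ for all key sequences, taking $T'=0$ if the remaining equations are inconsistent. Then $(\kappa_1,T')$ is independent of $\kappa_{t+1}$, and so is the set of cells read from $T'$. That set has at most $\varepsilon N$ elements. Lemma 6 gives $\Pr(A_t\text{ and the keys are spread})\le2^{-10w}$. Sum over $t$ and add the probability that the keys are not spread. ∎

### 3.2 From measurements to reads

One exact real number can encode an entire discrete table. To prevent this, we store the table in the positions of the zeros of a vector whose other entries have widely varying random sizes.

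Let $\mathcal E$ be a set of $M$ *entries*, and let $\Gamma\ge1$. Let $s_e$, $e\in\mathcal E$, be independent $\Gamma$th powers of uniform variables on $[0,1]$. For $Z\subseteq\mathcal E$, let $s^Z$ be $s$ with the entries in $Z$ replaced by zero. A *probe* asks whether $e\in Z$, and it is a *miss* if the answer is no.

**Lemma 9** *For every algorithm making $q$ measurements of $s^Z$, there is a probing algorithm with at most $q$ misses such that, for every $Z$, the two output distributions are within total variation distance $qM^2/\Gamma$.*

**Proof** Fix the randomness of the measuring algorithm. The simulator draws its own vector $s$. It keeps a list of triples $(e_i,a^i,v_i)$, where the vector $a^i$ is nonzero at the *pivot* $e_i$ and zero at all earlier pivots.

On a query $a$, it writes $a=\sum_i c_ia^i+a'$ with $a'$ zero at all pivots. It probes the entries with $a'_e\ne0$ in decreasing order of $|a'_e|s_e$, stopping at the first miss. If there is no miss, it answers $\sum_i c_iv_i$. If $e$ is the miss, it sets $v=a'_es_e$, appends $(e,a',v)$ to the list, and answers $\sum_i c_iv_i+v$.

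Fix $Z$. Let hybrid $j$ follow this procedure for the first $j$ queries, and use $v=\langle a',s^Z\rangle$ for later queries. Hybrid $0$ gives the true answers and hybrid $q$ is the simulator. We compare hybrids $j-1$ and $j$.

Condition on the pivots chosen in the first $j-1$ queries and on the values of $s$ at those pivots. This fixes the next vector $a'$. On the remaining entries outside $Z$, the conditioning imposes only individual upper bounds, so they remain independent. For each such entry with $a'_e\ne0$, the variable $\xi_e=|a'_e|s_e$ has a density

$$\frac1{\Gamma\xi}\Big(\frac{\xi}{\bar\xi_e}\Big)^{1/\Gamma},\qquad0<\xi<\bar\xi_e,$$

for some $\bar\xi_e>0$. This density is nonincreasing and at most $1/(\Gamma\xi)$. If there are fewer than two such entries, the hybrids agree.

Otherwise fix one such entry $e$ and the values of all the others, and let $\eta>0$ be the largest of the other $\xi_{e'}$. The new pivot is $e$ when $\xi_e>\eta$. Up to a common sign, the two hybrids then use $v=\xi_e$ and $v=\xi_e+\Delta$, where $\Delta$ is fixed and $|\Delta|\le M\eta$.

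The density restricted to $\xi>\eta$, viewed as a function on $\mathbb R$, has variation at most $2/(\Gamma\eta)$. Translating it by $\Delta$ therefore changes it by at most $2M/\Gamma$ in $L^1$. Integrate over the other entries and sum over $e$. The two distributions of $(e,v,(s_{e'})_{e'\ne e})$ are then within total variation distance $M^2/\Gamma$.

Later reduced queries vanish at $e$, so the rest of the run is the same function of this triple in both hybrids. Summing over $j$ proves the lemma. ∎

We now encode the table as a set $Z$. Choose a binary $\beta\times h$ matrix $V$ in which every nontrivial combination of rows has weight above $h/4$. Such a matrix exists, since by Hoeffding's inequality a random one fails with probability at most $2^\beta\mathrm e^{-h/8}<1$.

Identify $\mathbb F$ with $\mathbb F_2^\beta$. Independently for each cell $(r,c)$, draw a uniform solution $u(r,c)\in\mathbb F_2^h$ of $Vu=T(r,c)$. Any $h/4$ of these *stored bits* are independent and uniform, whatever the value of $T(r,c)$. Put

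$$\mathcal E=\{(r,c,k,v):(r,c)\text{ a cell},\ k\in[h],\ v\in\{0,1\}\},\qquad Z=\{(r,c,k,v)\in\mathcal E:v=u_k(r,c)\}.$$

Thus $M=2hN=n^2$. Set $\Gamma=M^4$ and $q=Lwh/80$, so that $\varepsilon n^2/320\le q\le M$.

**Lemma 10** *An algorithm that is given $\kappa_1$ and makes $q$ measurements of $s^Z$ outputs $\kappa_L$ with probability $O(n^{-2})$.*

**Proof** By Lemma 9 we may pass to a probing algorithm with at most $q$ misses, losing at most $1/M$ in probability. We simulate its probes by reading cells.

The first probe involving a stored bit reveals that bit. Generate the first $h/4$ bits revealed in each cell by fair coins. If a further bit is needed, read the cell and sample its remaining bits from their conditional distribution. This simulation is exact.

Each coin produces a miss with probability $1/2$, independently of the past. Hence $4q$ or more coins are used with probability at most $\Pr(\mathrm{Bin}(4q,\tfrac12)\le q)\le\mathrm e^{-q/2}$. Abort in that case. Otherwise at most $16q/h=Lw/5$ cells are read, and Lemma 8(b) applies. ∎

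### 3.3 A quadratic that follows the chain

It remains to force every settled point to contain the last key. We use two copies of a circuit that take turns, as in Krentel (1990) and Schäffer and Yannakakis (1991). Here the number of variables must be $O(n)$, although there are $n^2$ entries.

**Lemma 11** *There are a number $\Lambda\ge1$ and multilinear quadratics $f_0$ and $\chi_e$, $e\in\mathcal E$, in $\Theta(n)$ variables with the following properties. They depend only on $w$ and $\kappa_1$, and $\Lambda$ and all coefficients are bounded by $2^{\operatorname{poly}(n)}$. Suppose the table is sound, $W_e=0$ for $e\in Z$, and $W_e\ge\Lambda$ otherwise. Then a fixed rule recovers $\kappa_L$ from every settled point of*

$$f=f_0-\sum_eW_e\chi_e.$$

**Proof** *The circuit.* We use a Boolean circuit with two-input gates whose input $x$ encodes a pair $(t,\kappa)$, with $t$ in binary. Put $L_0=3\lceil\sqrt L\rceil$ and $L_1=L_0+3$.

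The first part of the circuit checks that $t\in[L]$ and that $\kappa$ is a key. If not, it records this and substitutes a fixed legal pair. It has a *selector* wire for every row, every column, and every residue modulo $L_0$ and modulo $L_1$. The selectors equal to $1$ are those of the rows and columns of $\kappa$ and of the two residues of $t$.

The second part receives $wh$ additional *answer* wires. Answer wire $(j,k)$ is to carry stored bit $k$ of the cell of $\kappa$ in column group $j$. This part computes whether $x$ is valid. On separate output wires it computes $t+1$ and the key encoding $H_2T[\kappa]$ without its padding.

A decoder has size linear in its number of outputs, and everything else has size polynomial in $w$. The circuit therefore has $O(n)$ gates.

*The registers.* We make two copies, $a=0,1$, of an ordered list of binary variables called *facts*. A fact equal to $1$ is *on*. There are two kinds of constraints. An *exclusion* forbids two facts from both being on. A *support* of a fact is a set of earlier, mutually exclusive facts, one of which must be on if that fact is on. A fact may have several supports. The facts are as follows, ordered as the computation proceeds, with the flags last.

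- Each wire $g$ has two mutually exclusive facts $[g=0]$ and $[g=1]$.
- A gate $g$ with inputs $g',g''$ has four mutually exclusive facts $[g'=v',g''=v'']$. Each has the two supports $\{[g'=v']\}$ and $\{[g''=v'']\}$. The support of $[g=v]$ consists of those of the four that give output $v$.
- For each column $c$, $k\in[h]$ and $v\in\{0,1\}$ there is a *port* $(c,k,v)$. Ports with the same $k$ and the same column group are mutually exclusive. A port has the support $\{[\text{selector of }c=1]\}$, and the support $\{[g=0],[g=1]\}$ for every row selector $g$.
- The fact that answer wire $(j,k)$ equals $v$ has as its support the ports $(c,k,v)$ with $c$ in group $j$.
- Register $a$ has mutually exclusive *flags* $\phi^a_\rho$, one for each residue $\rho$ modulo $L_a$. A flag has the supports $\{[\text{valid}=1]\}$, $\{[\text{selector of }\rho=1]\}$, and $\{[g=0],[g=1]\}$ for every wire $g$.

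We add two further families of exclusions. For each $e=(r,c,k,v)\in\mathcal E\setminus Z$, a *table exclusion* forbids $[\text{selector of }r=1]$ together with port $(c,k,v)$ in the same register. For each of the two moduli, a *cross exclusion* forbids the two registers from selecting residues whose difference is not $\pm1$. A state is *feasible* if it obeys all exclusions and supports.

Let $Y(x)$ be the set of facts, other than flags, that are true in the correct computation on $x$. Its ports are the selected columns with their stored bits. We need two properties.

**(A)** In a feasible state, if the input facts that are on in a register belong to $Y(x)$, then so do all its facts that are on, apart from flags.

This follows by induction along the order. If a port is on, its column is selected and every row selector has been evaluated. The selector of the matched row is then on, and the table exclusion forces the correct stored bit.

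**(B)** The set $Y(x)$ violates no exclusion within a register, and every support of one of its members meets $Y(x)$.

For table exclusions, this holds because a selected row and a selected column form a cell only when they are matched.

Put $G_a=\sum_\rho\phi^a_\rho$, and call register $a$ *flagged* if $G_a=1$. Let $t_a$ be the linear form in its input facts that gives the binary number $t$. By (A) and soundness, a flagged register in a feasible state has input $(t_a,\kappa_{t_a})$, and all its wires are evaluated correctly.

If both registers are flagged, the cross exclusions give $t_0-t_1\equiv\pm1$ modulo both $L_0$ and $L_1$. The signs agree because $3$ divides both moduli. Their least common multiple exceeds $L$, so $|t_0-t_1|=1$. For the same reasons, a pair of consecutive numbers $t_0,t_1\in[L]$ is determined by $\rho=t_0\bmod L_0$ and $\rho'=t_1\bmod L_1$. Define $C(\rho,\rho')=t_0+t_1$ when such a pair exists, and $C(\rho,\rho')=0$ otherwise.

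*The objective.* Write $x^a_{iv}$ and $o^a_{iv}$ for the facts that input wire $i$ and output wire $i$ of register $a$ equal $v$. Facts that are neither inputs nor flags are *internal*, and $I_a$ is the sum of the internal facts of register $a$. Add unconstrained binary variables $p^a_{iv}$ and $z^a_{iv}$, and put

$$\psi^a_{iv}=p^a_{iv}+(1-G_1)\,\mathbf 1\{a=0\text{ and bit }i\text{ of }(1,\kappa_1)\text{ is }v\}.$$

The objective is a weighted sum of tiers. The first tier subtracts a penalty for each violated exclusion. The penalty is $W_e$ for a table exclusion and $\Lambda$ for any other. Accordingly, for every $e\in\mathcal E$, we let $\chi_e$ be the product of the corresponding selector fact and port, summed over the two registers.

Next comes one tier for each fact $y$, in order. It is $-\sum_Ry\,(1-\sum_{y'\in R}y')$, where $R$ ranges over the supports of $y$. The last five tiers are

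$$\begin{aligned}
\Theta_1&=2t_0G_0+2t_1G_1-\textstyle\sum_{\rho,\rho'}C(\rho,\rho')\phi^0_\rho\phi^1_{\rho'},\\
\Theta_2&=\textstyle\sum_{a,i,v}p^a_{iv}\,(2G_{1-a}+2o^{1-a}_{iv}-3),\\
\Theta_3&=\textstyle\sum_{a,i,v}x^a_{iv}\,(2\psi^a_{iv}-1),\\
\Theta_4&=\textstyle\sum_{a,i,v}z^a_{iv}\,(2x^a_{iv}-2\psi^a_{iv}-1),\\
\Theta_5&=\textstyle\sum_aI_a\,\big(1-2\sum_{i,v}z^a_{iv}\big).
\end{aligned}$$

All tiers after the first are multilinear quadratics with integer coefficients. Working backwards, give each a weight that exceeds the total range of all later weighted tiers by at least $1$, and choose $\Lambda$ in the same way. There are $O(n)$ such tiers, each of polynomial range, so the weights are at most $2^{\operatorname{poly}(n)}$. A flip that raises one tier and leaves all earlier tiers unchanged gains at least $1$.

*Settled points are feasible.* Consider a settled point. If an exclusion were violated, switching off one of its facts would raise the first tier. So all exclusions hold, and every term $y(1-\sum_{y'\in R}y')$ is nonnegative. If a support of $y$ were violated, switching off $y$ would raise its tier without changing an earlier one. The point is therefore feasible. The exclusion and support tiers vanish on all feasible states.

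The variables $p$ first occur in $\Theta_2$, so $p^a_{iv}=G_{1-a}\,o^{1-a}_{iv}$. Hence $\psi^a_{iv}\in\{0,1\}$. Call the input fact $x^a_{iv}$ *wanted* if $\psi^a_{iv}=1$. The variables $z$ first occur in $\Theta_4$, so $z^a_{iv}=1$ exactly when $x^a_{iv}$ is on and not wanted.

*An unflagged register has only wanted inputs on.* Let $G_a=0$. Flipping an input or internal fact of register $a$ changes neither $\Theta_1$ nor $\Theta_2$, since $G_a=0$ and all $p^{1-a}_{iv}=0$. Its internal facts do not occur in $\Theta_3$ or $\Theta_4$.

Suppose an unwanted input is on. If some internal fact is on, switching off the last one preserves feasibility and raises $\Theta_5$. If none is on, switching off the unwanted input preserves feasibility and raises $\Theta_3$. Both are impossible, so all $z^a_{iv}$ are zero.

*The last key is present.* If both registers are flagged, switch off the flag with the smaller $t_a$. This raises $\Theta_1$ from $t_0+t_1$ to $t_0+t_1+1$, a contradiction. Two cases remain to be excluded.

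- Neither register is flagged. Register $1$ then wants no input, so all its facts are off. Register $0$ wants $x=(1,\kappa_1)$.
- Exactly one register is flagged, with input $(t,\kappa_t)$ and $t<L$. By $E_t$, the other wants $x=(t+1,\kappa_{t+1})$.

In either case, the facts that are on in the register wanting $x$ belong to $Y(x)$, by (A). If some member of $Y(x)$ is off, switch on the first one. This is feasible by (B), and it obeys the cross exclusions because the other register is empty or holds the preceding index. It raises $\Theta_3$ or $\Theta_5$ without changing an earlier tier.

Thus all of $Y(x)$ is on. Since $x$ is valid, the appropriate flag can now be switched on. This raises $\Theta_1$ from $0$ to $2$ in the first case, and from $2t$ to $2t+1$ in the second, again a contradiction.

Exactly one register is therefore flagged, and its input is $(L,\kappa_L)$. ∎

**Proof of Theorem 4** Choose the largest admissible $w$ for which Lemma 11 uses at most $m$ variables, and pad with unused variables. Successive values of $n$ have bounded ratio, so $n=\Theta(m)$ and $q=\Theta(m^2)$.

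Use the weights $W=\Lambda M^{2\Gamma}s^Z$, which are at most $2^{\operatorname{poly}(m)}$. For $e\notin Z$ we have $\Pr(W_e<\Lambda)=M^{-2}$. Together with Lemma 8(a), this shows that the hypotheses of Lemma 11 hold with probability $1-O(n^{-2})$.

Given $\kappa_1$, a measurement of the coefficients of $f$ can be computed from one measurement of $s^Z$. A settled point reveals $\kappa_L$, so Lemma 10 completes the proof. ∎

## 4. Point Clustering

For K-means we must neutralize the cluster sizes in the denominators. Like Manthey et al. (2024), we pass through nearly balanced cuts and cut density. Our reduction must also be affine and of linear size. The simplicial relaxation itself provides one, if we evaluate $f$ at half-integral points.

**Lemma 12** *For a multilinear quadratic $f$ in $m$ variables, define on $\nu=2m+1$ bits $u=(y,y',d)$ the multilinear quadratic*

$$g(u)=2f\Big(\frac{y+\mathbf1-y'}2\Big)+\frac12\sum_{i=1}^m\mathbf1\{y_i\ne y'_i\}.$$

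*Suppose exactly $m+1$ bits of $u$ equal $v$, and flipping any one of them does not increase $g$. Then $y$ is settled for $f$.*

**Proof** If $y_i=y_i'=v$, the two available flips move the $i$th argument of $f$ from $1/2$ to $0$ and to $1$. Since $f$ is affine in that argument, one of them does not decrease $f$, and that flip increases $g$.

So no pair contains $v$ twice. By counting, every pair contains it once, and the argument of $f$ is $y$. Flipping the bit equal to $v$ in pair $i$ changes $g$ by $\Delta_i-1/2$, where $\Delta_i$ is the gain in $f$ from flipping $y_i$. Hence $\Delta_i\le1/2$. ∎

Represent the $\nu$ bits by *ordinary* objects, and add two *anchors*, numbered $0$ and $1$. These $\nu+2$ objects form the *core*. A bipartition that separates the anchors defines $u$ by giving each ordinary object the number of its anchor. Since

$$2u_iu_j=u_i+u_j-\mathbf1\{u_i\ne u_j\},\qquad u_i=\mathbf1\{u_i\neq0\},$$

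there are signed edge weights $\omega$ on the core, affine in the coefficients of $f$, such that

$$g(u)=\text{constant}+\operatorname{cut}_\omega\quad\text{whenever the anchors are separated.}\tag{1}$$

From now on, $\gamma>0$ is a sufficiently small absolute constant. The parameters $\eta,\sigma,\tau$ below depend only on $J$ and on the coefficient bound in Theorem 4.

**Theorem 13** *Let $J$ be large, $2\le K\le J/2$, and $J-K$ odd. There is a distribution on positive semidefinite $J\times J$ matrices $B$ such that every algorithm making at most $\gamma J^2$ measurements of $B$ outputs a stable assignment for $F^{\rm PC}$ with probability at most $1/J$.*

**Proof** Draw $f$ from Theorem 4 with $m=(J-K-1)/2$. Let $\omega^0$ have weight $-1$ between each anchor and each ordinary object, weight $\nu-1/4$ between the anchors, and weight zero elsewhere. On the core, let $B$ be the Laplacian of $\omega^0+\eta\omega$ plus $\sigma I$. Add $K-2$ *outliers*, with diagonal entry $\tau$ and all other entries zero. We take $\eta>0$ small, $\sigma$ large, and $\tau$ much larger than $\sigma$. Then $B$ is positive semidefinite.

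Consider a stable assignment. The outliers contribute $\tau$ times the sum, over the nonempty clusters, of their fraction of outliers. Some cluster contains no outlier. If an outlier shares its cluster with a core object, moving that object to a cluster without outliers raises the sum by at least $J^{-2}$. If a cluster consists of several outliers, moving one of them there raises it by at least $J^{-1}$. For large $\tau$, every outlier is therefore alone.

The core lies in the remaining two clusters. Both are nonempty, since $\sigma I$ contributes $\sigma$ for each nonempty one. If their sizes are $n_1,n_2$, the objective is a constant plus

$$(\nu+2)\,\frac{\operatorname{cut}_{\omega^0+\eta\omega}}{n_1n_2}.$$

Let $k$ ordinary objects share a cluster with anchor $0$. At $\eta=0$ the fraction equals

$$-\frac2{k+2}\le-\frac2{\nu+1}\qquad\text{if the anchors are together,}$$

$$-\frac1{4(k+1)(\nu-k+1)}\ge-\frac1{4(\nu+1)}\qquad\text{if they are separated.}$$

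Separating the anchors is thus a strict improvement. Once they are separated, so is moving an ordinary object from the larger cluster, unless $|n_1-n_2|=1$. These strict inequalities persist for small $\eta$.

A stable assignment therefore separates the anchors and has $|n_1-n_2|=1$. Moving an ordinary object from the larger cluster now preserves $n_1n_2$, so by (1) it cannot increase $g$. Lemma 12 yields a settled point of $f$.

Finally, $B$ is a known affine function of the coefficients of $f$, and $m=\Theta(J)$. Each measurement of $B$ costs one measurement of $f$, so Theorem 4 applies. ∎

Each of these matrices is $X^\top X$ for some $J$ points in $\mathbb R^J$, so they are K-means instances.

## 5. Graph Clustering

**Theorem 14** *Let $J$ be large and $2\le K\le J/2$. There is a distribution on symmetric $J\times J$ matrices $B$ with the following property. An algorithm making at most $\gamma J^2$ measurements has probability at most $1/J$ of finding an assignment at which no single move raises $F^{\rm GC}$ by $1$ or more. The same bound holds for finding a stable assignment for the modularity of a nonnegatively weighted graph with loops, given measurements of its adjacency matrix.*

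**Proof** Draw $f$ from Theorem 4 with $m=J-K$, and write

$$f(y)=\text{constant}+\sum_{i<j}c_{ij}\mathbf1\{y_i=y_j\}+\sum_ic_iy_i.$$

Take one object for each variable, with $b_{ij}=c_{ij}/2$. Add $K$ anchors, numbered from $0$, with pairwise similarity $-\tau$. Variable $i$ has similarity $\sigma$ to anchor $0$ and $\sigma+c_i/2$ to anchor $1$. All other entries are zero. Take $\sigma$ large and $\tau$ much larger.

Suppose no move gains $1$ or more. If two anchors shared a cluster, one could profitably move to a cluster without an anchor. So each cluster has exactly one anchor. By the choice of $\sigma$, each variable lies with anchor $0$ or anchor $1$, which defines $y$. On such assignments $F^{\rm GC}$ equals $f(y)$ plus a constant. Hence $y$ is settled, and Theorem 4 applies.

The diagonal of $B$ contributes a constant on hard assignments. For modularity, choose it so that every row sums to zero, and put $A=B+\rho\mathbf1\mathbf1^\top$ for a fixed large $\rho$. Then $A$ is nonnegative and every degree is $\rho J$. The null model is therefore $\rho\mathbf1\mathbf1^\top$, and the modularity matrix is $B$. ∎

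**Theorem 15** *For every large $J$ there is a distribution on graphs with $J$ vertices and nonnegative real weights with the following property. An algorithm making at most $\gamma J^2$ measurements of the weights has probability at most $1/J$ of finding a cut whose weight no single move increases.*

**Proof** Use the core of Section 4, with an additional isolated vertex if $J$ is even. Give the pair of anchors weight $J^2$, and every other pair in the core weight $1+\eta\omega_{ij}$. For small $\eta>0$ these weights are positive.

At $\eta=0$, separating the anchors is a strict improvement. Once they are separated, the cut weight is $n_1n_2$ plus a constant. For small $\eta$, a locally maximal cut therefore separates the anchors and has $|n_1-n_2|=1$. Now apply (1), Lemma 12 and Theorem 4. ∎

A cut query is a measurement, and $O(J^2)$ cut queries determine the graph. The randomized cut query complexity of finding an exact maximum cut is thus $\Theta(J^2)$. This closes the gap in Theorem 1.3 of Plevrakis et al. (2024) for algorithms that output the cut.

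**Corollary 16** *Consider randomized optimizers that access $B$ through values and gradients of a relaxation and that find a local maximum with probability at least $1/2$ on every instance.*

*(a) For the problems and parameters of Theorems 13 and 14, every exact affine relaxation with $\ell$ parameters requires more than $\gamma J^2/(\ell+1)$ evaluations in the worst case. On the simplex, where $\ell=KJ$, this is $\Omega(J/K)$.*

*(b) For the simplicial relaxation of $F^{\rm GC}$ with $b_{jj}=\delta\in(0,1/2)$ and $2\le K\le J/2$, the optimal worst-case number of evaluations is $\Theta(J/K)$.*

**Proof** The value and each partial derivative can be computed from one measurement each. This proves (a).

For (b), the objective is strictly convex in each column of $S$, so every local maximum is hard. Suppose object $j$ lies in cluster $k$. First-order optimality gives, for every other cluster $k'$,

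$$\sum_{i\ne j}s_{k'i}b_{ij}\le\delta+\sum_{i\ne j}s_{ki}b_{ij}.$$

A move therefore gains at most $2\delta<1$, and Theorem 14 gives the lower bound.

For the upper bound, place $K-1$ objects in singleton clusters and the rest in the last cluster. The gradient $2SB$ reveals $K-1$ rows of $B$. After $\lceil J/(K-1)\rceil$ evaluations the matrix is known, and exhaustive search finds a global maximum. ∎

## 6. Discussion

For weighted graph clustering, one gradient evaluation suffices to check a stable assignment, while finding one takes as many evaluations, up to a constant, as reading the matrix. No change of step size, initialization or solver can reduce that order, and neither can a different exact affine relaxation to the simplex. Hessian-vector products, Gibbs sweeps and mean field updates each use $O(KJ)$ measurements, so the same bound applies to them.

The theorems count measurements, and the matching upper bounds place no limit on computation. They are worst-case statements with a very small constant $\gamma$, and they do not conflict with the good performance reported for SR-clustering. They do not cover relaxations that depend nonlinearly on $B$, or K-means algorithms that read coordinates rather than inner products.

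Lemmas 9 and 11 use weights with a ratio as large as $2^{\operatorname{poly}(J)}$. We leave open whether the full quadratic bound holds for polynomially bounded real weights with unit tolerance. We also leave open whether it holds for the additional local optima of the unrepaired K-means relaxation.

## References

D. Aldous. Minimization algorithms and random walk on the d-cube. *Annals of Probability*, 11(2), 1983.

N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. In *STOC*, 2012. arXiv:1111.0253.

Y. Babichenko, S. Dobzinski, and N. Nisan. The communication complexity of local search. In *STOC*, 2019.

N. Bachrach, K. Censor-Hillel, M. Dory, Y. Efron, D. Leitersdorf, and A. Paz. Hardness of distributed optimization. In *PODC*, 2019.

Y. Birk, N. Linial, and R. Meshulam. On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels. *IEEE Transactions on Information Theory*, 39(1), 1993.

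N. Bitansky, O. Paneth, and A. Rosen. On the cryptographic hardness of finding a Nash equilibrium. In *FOCS*, 2015.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4), 1992.

M. W. Krentel. On finding and verifying locally optimal solutions. *SIAM Journal on Computing*, 19(4), 1990.

M. Li, M. R. Metel, and A. Takeda. Modified K-means algorithm with local optimality guarantees. In *ICML*, 2025. arXiv:2506.06990.

B. Manthey, N. Morawietz, J. van Rhijn, and F. Sommer. Complexity of local search for Euclidean clustering problems. In *ISAAC*, 2024. arXiv:2312.14916.

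M. Mørup and L. K. Hansen. An exact relaxation of the hard assignment problem in clustering. Manuscript, DTU Informatics.

L. H. Ozarow and A. D. Wyner. Wire-tap channel II. *AT&T Bell Laboratories Technical Journal*, 63(10), 1984.

O. Plevrakis, S. Ragavan, and S. M. Weinberg. On the cut-query complexity of approximating max-cut. arXiv:2211.04506, version of 2024.

A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM Journal on Computing*, 20(1), 1991.

A. Shamir. How to share a secret. *Communications of the ACM*, 22(11), 1979.

M. Telgarsky and A. Vattani. Hartigan's method: k-means clustering without Voronoi. In *AISTATS*, 2010.
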